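\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\qedsymbol}{\hfill$\square$}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}
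\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Competing Epidemics on Undirected Graphs -\\ An Energy Law for Survival and Three-Virus Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field model of any number of mutually exclusive SIS epidemics, each spreading on its own connected undirected graph with a node-independent recovery rate. To each virus we assign one number, its \emph{energy}, computed from the equilibrium it reaches alone. One supercritical virus can be replaced by another through a finite chain of winner-takes-all contests, with weighted graphs allowed in between, if and only if the second has larger energy. When the rivals of a virus share a recovery rate, the virus survives whenever the square root of its energy exceeds the sum of the square roots of theirs. The exponent $1/2$ is optimal. This law does not assume convergence, and we show that convergence can fail completely. Every smooth inward-pointing vector field on a ball has an arbitrarily $C^1$-close approximation whose global attractor is reproduced, after rescaling time, by three viruses with identical rates on three simple graphs. The resulting set attracts every trajectory that starts with all three viruses. In particular, stable oscillations and chaotic attractors occur.
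\end{abstract}

\section{Introduction and overview}

Strains, products and rumors that compete for the same individuals often reach them through different channels. The standard model gives each competitor, or \emph{virus}, its own graph on a common set of nodes. Each virus follows \emph{Susceptible-Infected-Susceptible} (SIS) dynamics, and a node carries at most one virus at a time \cite{sahneh,liu,doshi}. One would like to know which viruses survive, and whether their prevalences settle down.

In a well-mixed population, or for two viruses sharing a graph, a single number gives the answer: the largest reproduction number wins \cite{bremermann,prakash}. On distinct graphs this rule is replaced by \emph{invasion numbers}, which measure the growth of one virus at the equilibrium of another. An invasion number belongs to a pair of viruses. It does not say whether viruses can be ranked at all, and it says little about several rivals acting together.

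\subsubsection*{\textbf{Status Quo}}
Sahneh and Scoglio \cite{sahneh} identified the invasion thresholds for two viruses. Doshi, Mallick and Eun \cite{doshi}, whose paper is our starting point, showed that the bi-virus model preserves a cone-ordering. They used this to develop a global trichotomy on undirected graphs: no virus, one winner, or coexistence at equilibrium. Ye, Anderson and Liu \cite{yal} proved convergence for generic parameters and almost all initial points, on directed graphs as well. On directed graphs the winner can depend on the initial point \cite{yeetal}, and several coexistence equilibria can be stable \cite{andersonye}.

With three viruses the cone-ordering is lost. Gracy et al.\ \cite{gracy} proved this and studied special equilibria of the tri-virus model. We know of no general convergence theorem for it, and of no proof that it can sustain an attracting oscillation.

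\subsubsection*{\textbf{Our Contributions}}
The monotonicity arguments of \cite{doshi} do not use the assumption that the graphs are undirected. We show that this assumption has strong consequences for survival, for any number of viruses. If a virus alone has equilibrium $\vx^*$, define its energy by
\[
\cE=\sum_{i}\int_0^{x_i^*}\Big(\frac{t}{1-t}\Big)^2dt .
\]

First, energy ranks viruses (Theorem \ref{thm:rank}). It increases strictly whenever one supercritical virus displaces another, so there are no rock-paper-scissors cycles. Conversely, every increase of energy is achieved by a chain of displacements through weighted graphs.

Second, if Viruses $2,\dots,m$ share a recovery rate and
\[
\sqrt{\cE_1}>\sqrt{\cE_2}+\dots+\sqrt{\cE_m},
\]
then Virus 1 survives from every initial point at which it is present, however the graphs overlap (Theorem \ref{thm:survival}). A weighted form of the condition covers unequal recovery rates. No larger exponent works (Theorem \ref{thm:sharp}).

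Third, no convergence theorem extends to three viruses, even on simple undirected graphs with identical rates. Their global attractor can reproduce that of any smooth inward-pointing vector field on a ball, up to an arbitrarily small $C^1$ perturbation and a rescaling of time (Theorem \ref{thm:universal}).

\subsubsection*{\textbf{Structure of the paper}}
Section \ref{sec:prelim} sets up the model and Section \ref{sec:energy} develops the energy. Section \ref{sec:main} states the main results and compares them with earlier work. Section \ref{sec:examples} gives examples and Section \ref{sec:conclusion} concludes. Appendix \ref{app:tools} lists the standard results we quote, and Appendix \ref{app:proofs} proves the main theorems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notations}
Vectors and matrices are bold. Vector inequalities are entrywise, and $\vx\ll\vy$ means strict inequality in every entry. We write $\vx\circ\vy$ for the entrywise product, $|\vx|$ for the Euclidean norm, $\lambda(\cdot)$ for the spectral radius, and $\mS_\vz\triangleq\diag(\ones-\vz)$. An \emph{entire orbit} in a set is a solution that stays in the set for all $t\in\R$.

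\subsection{The $SIS$ Model}
A \emph{virus} on $N$ nodes consists of an infection rate $\beta>0$, a recovery rate $\delta>0$, and a symmetric, non-negative, irreducible matrix $\mA$. The main example is the adjacency matrix of a connected simple graph, but weights and loops are allowed unless stated otherwise. Put $\tau\triangleq\beta/\delta$ and $\mW\triangleq\tau\mA$. Alone, the virus obeys
\begin{equation}\label{eq:sis}
\dot\vx=\delta\,(\mS_\vx\mW\vx-\vx),\qquad \vx\in[0,1]^N.
\end{equation}

\begin{theorem}[\cite{ly}]\label{thm:ly}
If $\lambda(\mW)\le1$, all solutions of \eqref{eq:sis} converge to $\vx^*=\0$. If $\lambda(\mW)>1$, all non-zero solutions converge to one equilibrium $\vx^*\in(0,1)^N$.\qedsymbol
\end{theorem}

We call $\vx^*$ the \emph{profile} of the virus and $\lambda(\mW)$ its reproduction number. In the second case the virus is \emph{supercritical}, and $\lambda(\mS_{\vx^*}\mW)=1$ by the Perron--Frobenius theorem.

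\subsection{The Multi-Virus Model}
For $m\ge2$ viruses on the same nodes, let $\vx^k$ be the vector of infection probabilities of Virus $k$. Let $\vz\triangleq\sum_k\vx^k$ and $\vs\triangleq\ones-\vz$. The model is
\begin{equation}\label{eq:model}
\dot\vx^k=\delta_k\,(\vs\circ\mW_k\vx^k-\vx^k),\qquad k=1,\dots,m,
\end{equation}
on the positively invariant set $D\triangleq\{\vx^k\ge\0\ \forall k,\ \vz\le\ones\}$. We call $[\mW_k\vx^k]_i$ the \emph{pressure} of Virus $k$ on node $i$. Virus $k$ is \emph{present} if $\vx^k(0)\ne\0$.

Since $\dot s_i\ge(\min_k\delta_k)(1-s_i)-Cs_i$ for a constant $C$, we have $\vs(t)\gg\0$ for $t>0$. Moreover, $s_i(t)\ge s_0$ for $t\ge1$, where $s_0>0$ does not depend on the initial point. By irreducibility, a virus that is present has $\vx^k(t)\gg\0$ for $t>0$. By comparison with \eqref{eq:sis}, $\limsup_t\vx^k(t)$ is at most the profile of Virus $k$. For $m=2$ the flow preserves the \emph{southeast} ordering, in which one virus is compared upwards and the other downwards \cite{doshi,yal}.

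\section{Energy of epidemic models}\label{sec:energy}

\subsection{Two Variational Principles}
For $0\le x<1$ define
\[
\psi(x)\triangleq-2x-2\log(1-x),\qquad \phi(x)\triangleq\frac{x^2}{1-x}-\psi(x).
\]
Then $\phi(0)=0$ and $\phi'(x)=x^2/(1-x)^2$. Put $\Phi(\vx)\triangleq\sum_i\phi(x_i)$.

\begin{definition}
The \emph{energy} of a virus with profile $\vx^*$ is $\cE\triangleq\Phi(\vx^*)$.
\end{definition}

\begin{proposition}\label{prop:var}
For every virus and all $\vx,\vz\in[0,1)^N$:
\begin{itemize}
\item[(i)] $\vx^T\mW\vx-\sum_i\psi(x_i)\le\cE$;
\item[(ii)] if $\lambda(\mS_\vz\mW)\le1$, then $\Phi(\vz)\ge\cE$, with equality only for $\vz=\vx^*$.\qedsymbol
\end{itemize}
\end{proposition}

\begin{IEEEproof}
The function $x\mapsto x^2/(1-z)-\psi(x)$ has derivative $2x[(1-z)^{-1}-(1-x)^{-1}]$. Its maximum on $[0,1)$ is therefore $\phi(z)$, attained only at $x=z$.

Suppose $\lambda(\mS_\vz\mW)\le1$. The matrix $\mS_\vz^{1/2}\mW\mS_\vz^{1/2}$ is symmetric and has the same spectral radius, so $\vx^T\mW\vx\le\sum_ix_i^2/(1-z_i)$. Hence
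\[
\vx^T\mW\vx-\sum_i\psi(x_i)\le\Phi(\vz),
\]
with equality only if $\vx=\vz$. Taking $\vz=\vx^*$ gives (i). Taking $\vx=\vx^*$ gives (ii), because $[\mW\vx^*]_i=x_i^*/(1-x_i^*)$ makes the left side equal to $\cE$.
\end{IEEEproof}

Thus $\cE$ is the least $\Phi$-cost of removing enough susceptibles to stop the virus.

\subsection{Time Averages}
A \emph{time average} of a trajectory of \eqref{eq:model} is a weak limit of its normalized occupation measures on $[1,T_n]$, where $T_n\to\infty$. Every sequence $T_n$ has a subsequence along which the limit exists. We write $\av{g}$ for the integral of a function $g$ of the state against this limit. It is supported on the $\omega$-limit set, and
\begin{equation}\label{eq:avg}
\av{\dot g}=0\quad\text{for all }g\in C^1\big(D\cap\{\vs\ge s_0\ones\}\big).
\end{equation}

\begin{proposition}\label{prop:avg}
Fix a time average and let $\bar s_i\triangleq\exp\av{\log s_i}$. For every virus $k$ that is present,
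\[
\lambda(\diag(\bar\vs)\mW_k)\le1\quad\text{and}\quad\av{\Phi(\vz)}\ge\cE_k .
\]
\end{proposition}

\begin{IEEEproof}
Drop the index $k$ and let $\vecv\ge\0$. By symmetry of $\mW$ and the arithmetic-geometric mean inequality,
\begin{align*}
\frac1\delta\frac{d}{dt}\sum_iv_i^2\log x_i&=\sum_{i,j}w_{ij}v_i^2s_i\frac{x_j}{x_i}-|\vecv|^2\\
&\ge\sum_{i,j}w_{ij}v_iv_j\sqrt{s_is_j}-|\vecv|^2 .
\end{align*}
Since $\log x_i\le0$, the right side has non-positive average. Jensen's inequality gives $\av{\sqrt{s_is_j}}\ge\sqrt{\bar s_i\bar s_j}$, so $\sum_{i,j}w_{ij}v_iv_j\sqrt{\bar s_i\bar s_j}\le|\vecv|^2$. This is the first claim.

Proposition \ref{prop:var}(ii) now gives $\Phi(\ones-\bar\vs)\ge\cE$. Finally, $\phi(1-e^{-\ell})=2(\sinh\ell-\ell)$ is convex for $\ell\ge0$, so $\av{\Phi(\vz)}\ge\Phi(\ones-\bar\vs)$.
\end{IEEEproof}

\section{Survival and Convergence properties of the Multi-Virus model}\label{sec:main}

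We begin with two viruses. Say that $V'$ \emph{displaces} $V$ if, in their bi-virus system, every trajectory with both present converges to the single-virus equilibrium of $V'$.

\begin{theorem}[Ranking by energy]\label{thm:rank}
Let $V,V'$ be supercritical viruses on the same nodes, with matrices $\mW,\mW'$, profiles $\vx^*,\vy^*$ and energies $\cE,\cE'$.
\begin{itemize}
\item[(i)] If $\cE\ge\cE'$ and $\vx^*\ne\vy^*$, then $\lambda(\mS_{\vy^*}\mW)>1$.
\item[(ii)] There is a chain $V=V_0,\dots,V_n=V'$, $n\ge1$, of supercritical viruses, each displacing its predecessor, if and only if $\cE'>\cE$. The intermediate viruses may have weights and loops.\qedsymbol
\end{itemize}
\end{theorem}

By (ii), any score that increases at every displacement must order viruses of unequal energy exactly as the energy does. The next theorem allows any number of rivals.

\begin{theorem}[Square-root law]\label{thm:survival}
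Let $\delta_*\triangleq\min_{k\ge2}\delta_k$ and suppose that
\[
\Gamma\triangleq\sqrt{\cE_1}-\sum_{k=2}^m\frac{\delta_k}{\delta_*}\sqrt{\cE_k}>0 .
\]
Then every trajectory of \eqref{eq:model} with Virus 1 present satisfies
\[
\liminf_{T\to\infty}\frac1T\int_0^T\ones^T\vx^1(t)\,dt\ \ge\ \frac{\Gamma^2}{C},
\]
where $C<\infty$ does not depend on the initial point. If $\delta_1=\delta_*$, one can take $C=\tau_1\lambda(\mA_1)$.\qedsymbol
\end{theorem}

For $m=2$ the condition is $\cE_1>\cE_2$, whatever the recovery rates. Against $r$ rivals with a common recovery rate and equal energies, it asks for $r^2$ times the energy of one rival. This order is necessary.

\begin{theorem}[Optimality of the exponent]\label{thm:sharp}
There is $c>0$ such that, for all large $r$, there are $r+1$ supercritical viruses on connected simple graphs, all with recovery rate 1, for which
\[
\cE_1\ge c\,r^2\max_{k\ge2}\cE_k,
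\]
and yet $\vx^1(t)\to\0$ whenever all $r$ rivals are present.\qedsymbol
\end{theorem}

Consequently, no condition $\cE_1^a>K\sum_{k\ge2}\cE_k^a$ with fixed $a>1/2$ and $K$ guarantees survival for all $m$.

We now turn to convergence. Let $\Ball\subset\R^d$ be a closed ball, $d\ge1$. For a vector field $G$ pointing strictly inward on $\partial\Ball$, its \emph{global attractor} $\cA_G$ is the union of its entire orbits in $\Ball$.

\begin{theorem}[Three-virus dynamics]\label{thm:universal}
Let $F$ be a smooth vector field on $\Ball$ pointing strictly inward on $\partial\Ball$, and let $\eta>0$. There are three connected simple graphs on a common set of $N$ nodes, a rate $\beta>0$, an inward-pointing field $G$ with $\|G-F\|_{C^1}<\eta$, a number $\epsilon>0$, and a $C^1$ embedding $\Psi:\Ball\to\R^{3N}$ such that the following holds for \eqref{eq:model} with $\beta_k=\beta$ and $\delta_k=1$, $k=1,2,3$.
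\begin{itemize}
\item[(i)] $\Psi$ maps solutions of $\dot\vq=\epsilon G(\vq)$ to solutions of \eqref{eq:model}.
\item[(ii)] The set $\Psi(\cA_G)$ lies in the interior of $D$, is asymptotically stable, and attracts every trajectory with all three viruses present.\qedsymbol
\end{itemize}
\end{theorem}

Hyperbolic attractors persist under $C^1$-small perturbations \cite{kh}. By Proposition \ref{prop:conley}, an attractor of $G$ gives an attractor of \eqref{eq:model}. Three viruses with identical rates can therefore have arbitrarily many stable periodic orbits, or a chaotic attractor with positive entropy. Three is the least possible number, since monotonicity rules out attracting periodic orbits for two viruses \cite{smith,yal}.

\begin{IEEEproof}[Sketch of the proof]
In a community where two viruses are evenly matched, their shares drift slowly under outside influence. Attach a small group of nodes to this community, slightly more strongly in one of the two graphs. The group favors one virus, by an amount proportional to its susceptible fraction. The third virus, arriving from a second community, changes that fraction. With suitable link strengths, the effect back on the second community is nearly constant and can be cancelled. Undirected contacts then transmit influence in one direction only, with either sign. We use these couplings to build a neural network that approximates $F$.
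\end{IEEEproof}

\subsubsection*{\textbf{Comparison to existing literature}}
In \cite{sahneh,doshi} the order of the two threshold curves in the $(\tau_1,\tau_2)$ plane is inferred from their slopes at the common endpoint. Theorem \ref{thm:rank}(i) gives a global statement. At every supercritical point of the curve $\cE_1=\cE_2$, both coexistence inequalities of \cite{doshi} hold unless the profiles coincide. Symmetry is essential here: in the directed examples of \cite{yeetal}, either virus can eliminate the other.

The functional in Proposition \ref{prop:var}(i) is a Cohen--Grossberg Lyapunov function \cite{cg} for the single-virus system. We use its maximum value to compare viruses on different graphs. The spectral bound in Proposition \ref{prop:avg} is a dynamical relative of Kingman's convexity theorem \cite{kingman}.

Smale \cite{smale} showed that competing species can have arbitrary dynamics when the growth functions and the number of species may be chosen freely. Kozlov and Vakulenko \cite{kv} obtained related results for Lotka--Volterra systems with many species. In Theorem \ref{thm:universal} there are three competitors, the equations are fixed, and only the graphs and one rate are chosen. The classical source of oscillation among three competitors is cyclic displacement \cite{ml}, which Theorem \ref{thm:rank} excludes. Our proof borrows the approximation of flows by recurrent networks \cite{fn}, and the reduction of nearly neutral strains to equations for their shares, used for coinfection models in \cite{mg}. Its new ingredient is the one-way coupling.

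\section{Worked Examples}\label{sec:examples}

On a regular graph with reproduction number $R>1$, the profile is $(1-1/R)\ones$ and
\[
\cE=N\big(R-R^{-1}-2\log R\big).
\]
This increases with $R$, so on regular graphs the energy recovers the classical ranking.

In general it does not. Every $\vy\in(0,1)^N$ is the profile of the virus $V_\vy$ with $\delta=1$ and
\begin{equation}\label{eq:rankone}
\mW_\vy\triangleq\frac{\vh\vh^T}{\vh^T\vy},\qquad h_i\triangleq\frac{y_i}{1-y_i}.
\end{equation}
Table \ref{tab} lists three such viruses in order of energy. By Theorem \ref{thm:rank}(ii), chains of displacements lead from (a) to (b) and from (b) to (c). Somewhere in the first chain, a virus is displaced by one with a smaller reproduction number. Somewhere in the second, a virus is displaced by one that infects fewer nodes.

\begin{table}[h]
\centering
\caption{Three viruses on two nodes}\label{tab}
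\begin{tabular}{|c|c|c|c|c|}
\hline
 & $\vy$ & $\lambda(\mW_\vy)$ & $\ones^T\vy$ & $\cE$\\ \hline
(a) & $(0.55,\,0.01)$ & 2.22 & 0.56 & 0.175\\ \hline
(b) & $(0.50,\,0.50)$ & 2.00 & 1.00 & 0.227\\ \hline
(c) & $(0.80,\,0.10)$ & 4.99 & 0.90 & 1.582\\ \hline
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:conclusion}

On undirected graphs, one number per virus orders all displacements and gives a survival guarantee against any number of rivals. Convergence to equilibrium, by contrast, can fail as soon as a third virus appears.

Our results concern the mean-field equations. The graphs of Theorem \ref{thm:universal} are large and specially designed, and we make no claim about how often oscillations occur on typical graphs. We have not determined the best constant in the square-root law for two or more rivals, or whether the factors $\delta_k/\delta_*$ are needed.

\begin{thebibliography}{99}
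\bibitem{sahneh} F. D. Sahneh and C. Scoglio, ``Competitive epidemic spreading over arbitrary multilayer networks,'' \emph{Phys. Rev. E}, vol. 89, 2014.
\bibitem{liu} J. Liu, P. E. Par\'e, A. Nedi\'c, C. Y. Tang, C. L. Beck, and T. Ba\c{s}ar, ``Analysis and control of a continuous-time bi-virus model,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{doshi} V. Doshi, S. Mallick, and D. Y. Eun, ``Competing epidemics on graphs - global convergence and coexistence,'' in \emph{IEEE INFOCOM}, 2021.
\bibitem{bremermann} H. J. Bremermann and H. R. Thieme, ``A competitive exclusion principle for pathogen virulence,'' \emph{J. Math. Biol.}, vol. 27, 1989.
\bibitem{prakash} B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos, ``Winner takes all: competing viruses or ideas on fair-play networks,'' in \emph{WWW}, 2012.
\bibitem{yal} M. Ye, B. D. O. Anderson, and J. Liu, ``Convergence and equilibria analysis of a networked bivirus epidemic model,'' \emph{SIAM J. Control Optim.}, vol. 60, 2022.
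\bibitem{yeetal} M. Ye, B. D. O. Anderson, A. Janson, S. Gracy, and K. H. Johansson, ``Competitive epidemic networks with multiple survival-of-the-fittest outcomes,'' arXiv:2111.06538.
\bibitem{andersonye} B. D. O. Anderson and M. Ye, ``Equilibria analysis of a networked bivirus epidemic model using Poincar\'e--Hopf and manifold theory,'' arXiv:2210.11044.
\bibitem{gracy} S. Gracy, M. Ye, B. D. O. Anderson, and C. A. Uribe, ``On the endemic behavior of a competitive tri-virus SIS networked model,'' arXiv:2209.11826.
\bibitem{ly} A. Lajmanovich and J. A. Yorke, ``A deterministic model for gonorrhea in a nonhomogeneous population,'' \emph{Math. Biosci.}, vol. 28, 1976.
\bibitem{kh} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{smith} H. L. Smith, \emph{Monotone Dynamical Systems}. AMS, 1995.
\bibitem{cg} M. A. Cohen and S. Grossberg, ``Absolute stability of global pattern formation and parallel memory storage by competitive neural networks,'' \emph{IEEE Trans. Syst., Man, Cybern.}, vol. 13, 1983.
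\bibitem{kingman} J. F. C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol. 12, 1961.
\bibitem{smale} S. Smale, ``On the differential equations of species in competition,'' \emph{J. Math. Biol.}, vol. 3, 1976.
\bibitem{kv} V. Kozlov and S. Vakulenko, ``On chaos in Lotka--Volterra systems: an analytical approach,'' \emph{Nonlinearity}, vol. 26, 2013.
\bibitem{ml} R. M. May and W. J. Leonard, ``Nonlinear aspects of competition between three species,'' \emph{SIAM J. Appl. Math.}, vol. 29, 1975.
\bibitem{fn} K. Funahashi and Y. Nakamura, ``Approximation of dynamical systems by continuous time recurrent neural networks,'' \emph{Neural Networks}, vol. 6, 1993.
\bibitem{mg} S. Madec and E. Gjini, ``Predicting $N$-strain coexistence from co-colonization interactions: epidemiology meets ecology and the replicator equation,'' \emph{Bull. Math. Biol.}, vol. 82, 2020.
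\bibitem{fenichel} N. Fenichel, ``Persistence and smoothness of invariant manifolds for flows,'' \emph{Indiana Univ. Math. J.}, vol. 21, 1971.
\bibitem{hps} M. W. Hirsch, C. C. Pugh, and M. Shub, \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{hornik} K. Hornik, ``Approximation capabilities of multilayer feedforward networks,'' \emph{Neural Networks}, vol. 4, 1991.
\bibitem{conley} C. Conley, \emph{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
\bibitem{ln} R. Lidl and H. Niederreiter, \emph{Finite Fields}. Cambridge Univ. Press, 1997.
\bibitem{heni} X. He and W.-M. Ni, ``Global dynamics of the Lotka--Volterra competition-diffusion system: diffusion and spatial heterogeneity I,'' \emph{Comm. Pure Appl. Math.}, vol. 69, 2016.
\bibitem{baili} X. Bai and F. Li, ``Classification of global dynamics of competition models with nonlocal dispersals I: symmetric kernels,'' \emph{Calc. Var. Partial Differential Equations}, vol. 57, 2018.
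\end{thebibliography}

\appendices

\section{Results from the Literature}\label{app:tools}

\begin{theorem}[\cite{fenichel}, Theorem 4.1 in \cite{hps}]\label{thm:fenichel}
Let $Q$ be a closed cube. Let $b(\vu,\vy)$ and $\chi(\vu)$ be smooth, with $b(\vu,\chi(\vu))=\0$ for $\vu$ near $Q$. Suppose that all eigenvalues of $\partial_\vy b$ at these points have negative real part. Then every neighborhood $U_0$ of the graph of $\chi$ over $Q$ contains a neighborhood $U$ of that graph with the following property.

Each $C^1$ vector field sufficiently $C^1$-close to $(\0,b)$ on $U_0$ is tangent to the graph of a $C^1$ map $\tilde\chi$ on $Q$. This graph contains every entire orbit in $U\cap\{\vu\in Q\}$, and $\tilde\chi\to\chi$ in $C^1$ as the field tends to $(\0,b)$.\qedsymbol
\end{theorem}

This is the persistence theorem for compact normally hyperbolic manifolds, applied after making the system periodic in $\vu$ outside a neighborhood of $Q$.

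\begin{theorem}[\cite{hornik}]\label{thm:hornik}
If $\sigma\in C^1(\R)$ is bounded and non-constant, the functions $\vq\mapsto\sigma(\va^T\vq+\theta)$ span a dense subspace of $C^1([0,1]^d)$.\qedsymbol
\end{theorem}

\begin{proposition}[\cite{conley}]\label{prop:conley}
Let $X$ be compact and positively invariant. If the union $\cA$ of the entire orbits in $X$ lies in the interior of $X$, then $\cA$ is compact and asymptotically stable. A compact invariant set that is asymptotically stable for the flow on $\cA$ is then asymptotically stable for the full flow.\qedsymbol
\end{proposition}

\begin{lemma}[Gauss sums \cite{ln}]\label{lem:gauss}
For a prime $P$, the sum of a non-trivial additive character of $\mathbb F_P$ over a coset of a multiplicative subgroup has modulus at most $\sqrt P$.\qedsymbol
\end{lemma}

We also use the following consequence of the variation of constants formula. If $e$ is bounded on $\R$ and $\dot e=-c(t)e+\xi(t)$ with $c(t)\ge c_0>0$, then
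\begin{equation}\label{eq:bounded}
\sup|e|\le\sup|\xi|/c_0 .
\end{equation}
If moreover $\xi>0$, then $e>0$.

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{Ranking}

The next lemma is the strict case of the single-winner statement of \cite{doshi}. We include a proof because coexistence equilibria must be excluded, and on directed graphs local stability does not exclude them \cite{andersonye}. The multiplier we use is adapted from work on Lotka--Volterra systems \cite{heni,baili}.

\begin{lemma}\label{lem:displace}
In the setting of Theorem \ref{thm:rank}, if $\lambda(\mS_{\vy^*}\mW)<1$, then $V'$ displaces $V$.\qedsymbol
\end{lemma}

\begin{IEEEproof}
Write $\vx,\vy$ for the states of $V,V'$. Suppose $(\vx,\vy)$ is an equilibrium with both parts non-zero. Then $\vx\gg\0$ and $\0\ll\vy\le\vy^*$. Put
\[
u_i=\frac1{1-x_i-y_i},\quad u_i^*=\frac1{1-y_i^*},\quad q_i=y_i^*-y_i .
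\]
The hypothesis gives $\sum_ix_i^2u_i=\vx^T\mW\vx<\sum_ix_i^2u_i^*$.

With $\xi_i=y_i^*/y_i\ge1$, the equilibrium equations for $V'$ give
\[
y_iy_i^*(u_i^*-u_i)=\sum_jw'_{ij}y_iy_j(\xi_j-\xi_i).
\]
Multiply by $g(\xi_i)$, where $g(\xi)=(\xi-1)^2/\xi$ is increasing on $[1,\infty)$, and sum. By symmetry,
\begin{multline*}
\sum_iq_i^2(u_i^*-u_i)\\=-\frac12\sum_{i,j}w'_{ij}y_iy_j(\xi_i-\xi_j)\big(g(\xi_i)-g(\xi_j)\big)\le0 .
\end{multline*}
Hence $\sum_i(x_i^2-q_i^2)(u_i-u_i^*)<0$. This is impossible, since $u_i-u_i^*$ has the sign of $x_i-q_i$.

We finish with the sandwich argument of \cite{doshi}. Since $\lambda(\mS_{\vx^*}\mW)=1$, we have $\vy^*\ne\vx^*$. Proposition \ref{prop:var}(ii) gives $\cE'>\cE$, and then, applied to $V'$, gives $\lambda(\mS_{\vx^*}\mW')>1$. Choose $a>1$ with $a\vx^*\ll\ones$ and $\lambda(\mS_{a\vx^*}\mW')>1$, and let $\vecv\gg\0$ be the Perron vector of that matrix.

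At $(a\vx^*,b\vecv)$, for all small $b>0$, we have $\dot\vx\le\0$ and $\dot\vy\ge\0$. The trajectory from this point is therefore monotone \cite[Prop.~3.2.1]{smith}. Its limit is an equilibrium with $\vy\ne\0$, which must be $(\0,\vy^*)$. Any trajectory with both viruses present satisfies $\vx\le a\vx^*$ and $\vy\ge b\vecv$ at some time, for some small $b$. Monotonicity gives $\vx\to\0$ and $\liminf\vy\ge\vy^*$, so $\vy\to\vy^*$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:rank}}]
Part (i) is Proposition \ref{prop:var}(ii) with $\vz=\vy^*$.

Suppose $V'$ displaces $V$. Then $\vx^*\ne\vy^*$, since otherwise $(\vx^*/2,\vx^*/2)$ is an equilibrium. Proposition \ref{prop:avg}, applied to any trajectory with both viruses present, gives $\lambda(\mS_{\vy^*}\mW)\le1$. By (i), $\cE'>\cE$. This proves necessity in (ii).

Conversely, let $\cE'>\cE$. Choose $\va$ with $\vx^*\ll\va\ll\ones$ and $\Phi(\va)<\cE'$. Then $\lambda(\mS_\va\mW)<1$, so the virus $V_\va$ of \eqref{eq:rankone} displaces $V$.

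In \eqref{eq:rankone} we have $h_i^2=\phi'(y_i)$ and $\sum_i(1-y_i)h_i^2=\vh^T\vy$. Therefore
\[
\lambda(\mS_{\vy'}\mW_\vy)=1-\frac{\nabla\Phi(\vy)^T(\vy'-\vy)}{\vh^T\vy}.
\]
By Lemma \ref{lem:displace}, any supercritical virus with profile $\vy'$ displaces $V_\vy$ as soon as $\nabla\Phi(\vy)^T(\vy'-\vy)>0$.

Define a smooth path in $(0,1)^N$ by $\phi(y_i(t))=(1-t)\phi(a_i)+t\phi(y_i^*)$ for $0\le t\le1$. Uniformly in $t$,
\[
\nabla\Phi(\vy(t))^T\big(\vy(t+\tfrac1n)-\vy(t)\big)=\frac{\cE'-\Phi(\va)}n+O(n^{-2}),
\]
which is positive for large $n$. The required chain is $V,V_{\vy(0)},V_{\vy(1/n)},\dots,V_{\vy(1-1/n)},V'$.
\end{IEEEproof}

\subsection{Survival}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:survival}}]
Take a time average along a sequence that realizes the lower limit. The function
\[
\rho(x)\triangleq\frac{\psi(x)}{x^2}=\sum_{j\ge0}\frac{2x^j}{j+2}
\]
is positive and increasing on $[0,1)$. Put $\omega(z)\triangleq(1-z)^{-1}-\rho(z)=\phi(z)/z^2\ge0$. For vector-valued functions of the state define the semi-inner product
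\[
(\va,\vb)\triangleq\Big\langle\sum_i\omega(z_i)a_ib_i\Big\rangle,
\]
with seminorm $\|\cdot\|$. By Proposition \ref{prop:avg},
\begin{equation}\label{eq:z}
\|\vz\|^2=\av{\Phi(\vz)}\ge\cE_1>0 .
\end{equation}

Let $\vf^k\triangleq\vs\circ\mW_k\vx^k=\vx^k+\dot\vx^k/\delta_k$. We bound $\|\vf^k\|$, dropping the index $k$. Since $\mW$ is symmetric, \eqref{eq:avg} gives $\av{\dot\vx^T\mW\vx}=0$. Hence
\[
\av{\vx^T\mW\vx}=\av{\vf^T\mW\vx}=\Big\langle\sum_if_i^2/s_i\Big\rangle .
\]
Next, $f_i^2\ge x_i^2+2x_i\dot x_i/\delta$, and $\av{\rho(x_i)x_i\dot x_i}=0$ by \eqref{eq:avg}. As $z_i\ge x_i$,
\[
\av{\rho(z_i)f_i^2}\ge\av{\rho(x_i)f_i^2}\ge\av{\psi(x_i)} .
\]
Subtracting, and using Proposition \ref{prop:var}(i), we obtain
\begin{equation}\label{eq:f}
\|\vf^k\|^2\le\Big\langle(\vx^k)^T\mW_k\vx^k-\sum_i\psi(x_i^k)\Big\rangle\le\cE_k .
\end{equation}

Applying \eqref{eq:avg} once more gives $(\vz,\dot\vz)=0$, that is,
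\[
\Big(\vz,\sum_k\delta_k\vx^k\Big)=\sum_k\delta_k(\vz,\vf^k).
\]
With $\Delta\triangleq\max(\delta_*-\delta_1,0)$ we have $\sum_k\delta_k\vx^k\ge\delta_*\vz-\Delta\vx^1$. The Cauchy--Schwarz inequality therefore yields
\[
\delta_*\|\vz\|\le\Delta\|\vx^1\|+\sum_k\delta_k\|\vf^k\| .
\]
By \eqref{eq:z}, and \eqref{eq:f} for $k\ge2$,
\[
\delta_*\Gamma\le\Delta\|\vx^1\|+\delta_1\|\vf^1\| .
\]
Now $\|\vx^1\|^2\le\av{|\vx^1|^2}/s_0$, and the first inequality in \eqref{eq:f} gives $\|\vf^1\|^2\le\lambda(\mW_1)\av{|\vx^1|^2}$. Since $|\vx^1|^2\le\ones^T\vx^1$, the theorem follows with
\[
C=\big(\delta_1\lambda(\mW_1)^{1/2}+\Delta s_0^{-1/2}\big)^2/\delta_*^2 .
\]
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:sharp}}]
Take one \emph{hub} $k$ for each rival $k$, an \emph{audience} $\cU$ of $r^2$ nodes, and one further node $o$. Thus $N=r^2+r+1$. In every graph, $o$ is adjacent to all hubs. The graph of rival $k$ also joins hub $k$ to all of $\cU$. The graph of Virus 1 also contains the complete graph on $\cU\cup\{o\}$. Put $\tau_k=8/r$ for $k\ge2$, and $\tau_1=R/N$ with $R=121/120$.

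\emph{Energies.} Each rival has reproduction number at least 8. At its profile, the odds $x_i^*/(1-x_i^*)$ equal the pressure. They are at most 8 at $o$, at most $8/r$ on $\cU$ and at the other hubs, and hence at most $64+8/r$ at its own hub. Since $\phi(x)\le\frac13(x/(1-x))^3$, the rivals' energies are bounded independently of $r$.

For Virus 1, apply Proposition \ref{prop:var}(i) to the vector equal to $a$ on $\cU$ and zero elsewhere. This gives $\cE_1\ge r^2[(R-o(1))a^2-\psi(a)]$. Since $\psi(a)=a^2+O(a^3)$, a small fixed $a$ gives $\cE_1\ge c'r^2$ with $c'>0$.

\emph{Extinction.} Fix any time average of a trajectory with all rivals present. The following bounds hold on the $\omega$-limit set, for large $r$. The total pressure on $i\in\cU$ is at most $8+R\le10$, so $s_i\ge1/11$. Each rival has prevalence at most $8/r$ on $\cU$. The total pressure on a hub is therefore at most 65, so $s_k\ge1/66$. Foreign viruses reach hub $k$ only from $o$, so their total prevalence there is at most $8/r$.

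Apply Proposition \ref{prop:avg} to rival $k$, and keep only the star joining its hub to $\cU$. This gives $(8/r)^2\,\bar s_k\sum_{i\in\cU}\bar s_i\le1$, so $\bar s_k\le11/64$ and $\av{-\log s_k}>1$. Since $-\log s_k\le z_k/s_k\le66z_k$, we get
\[
\av{x_k^k}\ge\frac1{66}-\frac8r\ge\frac1{80}.
\]
For $i\in\cU$, averaging the equation for $z_i$ now gives $\av{z_i}\ge\frac1{11}\cdot\frac8r\cdot\frac r{80}=\frac1{110}$.

If Virus 1 is present, then $\frac d{dt}\log\ones^T\vx^1\le\tau_1\ones^T\vs-1$. Every time average of the right side is at most $R(1-r^2/(110N))-1$, which is negative for large $r$. Hence $\vx^1(t)\to\0$.
\end{IEEEproof}

\subsection{Three-Virus Dynamics}

We realize $F$ in a system of shares, then the shares in a weighted model of groups, and finally the groups in simple graphs.

Let $\cC$ be a finite set split into classes $\cC_1$ and $\cC_2$. A \emph{share system} is a vector field
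\begin{equation}\label{eq:share}
Z_c(\vp)=\iota_c(1-2p_c)+p_c(1-p_c)\Big[\theta_c+\sum_{c'}J_{cc'}p_{c'}\Big],
\end{equation}
where $\iota_c>0$, and $J_{cc'}=0$ whenever $c$ and $c'$ lie in the same class. Put $Q_0\triangleq[0,1]^\cC$ and $Q_1\triangleq[-1,2]^\cC$. After an affine change of variables, we may take $\Ball$ to be the ball of radius $1/4$ about $\frac12\ones\in[0,1]^d$.

\begin{lemma}\label{lem:share}
Given $F$ and $\eta$, there are a share system $Z$ with $|\cC_1|=d$, a number $\nu>0$ and a compact set $K\subset\mathrm{Int}(Q_0)$ with the following property. Every $C^1$ field $\tilde Z$ with $\|\tilde Z-Z\|_{C^1(Q_1)}\le\nu$ is tangent to a $C^1$ graph over $\Ball\subset\R^{\cC_1}$. This graph lies in $K$ and contains all entire orbits of $\tilde Z$ in $Q_0$. The field $G$ induced on $\Ball$ points strictly inward and satisfies $\|G-F\|_{C^1}<\eta$.\qedsymbol
\end{lemma}

\begin{IEEEproof}
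Using a cutoff, extend $F$ smoothly to $[0,1]^d$ so that $F(\vq)=\ones-2\vq$ near the boundary of the cube and
\begin{equation}\label{eq:inward}
(\vq-\tfrac12\ones)^TF(\vq)<0\quad\text{outside }\mathrm{Int}(\Ball).
\end{equation}
Then $F_i=1-2q_i+q_i(1-q_i)g_i(\vq)$ with $g_i$ smooth.

For $h\in\R$, the polynomial $B(p,h)=1-2p+hp(1-p)$ has degree at most two in $p$, and takes the values $1$ and $-1$ at $p=0$ and $p=1$. It therefore has exactly one zero $\sigma(h)$ in $[0,1]$, at which $\partial_pB<0$. The function $\sigma:\R\to(0,1)$ is smooth and non-constant. By Theorem \ref{thm:hornik}, there are affine functions $h_j$ and numbers $\alpha_{ij}$ such that $\sum_j\alpha_{ij}\sigma(h_j(\vq))$ is as $C^1$-close to $g_i$ as we wish. Fix them, and let $Z$ be the share system
\begin{align*}
\dot q_i&=1-2q_i+q_i(1-q_i)\textstyle\sum_j\alpha_{ij}p_j, && i\in\cC_1,\\
\dot p_j&=\nu^{-1}B(p_j,h_j(\vq)), && j\in\cC_2 .
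\end{align*}

As $\nu\to0$, the field $\nu\tilde Z$ tends in $C^1$ to $(\0,[B(p_j,h_j(\vq))]_j)$, uniformly over the allowed $\tilde Z$. Theorem \ref{thm:fenichel} gives a graph over $[0,1]^d$, tangent to $\tilde Z$, that tends in $C^1$ to $p_j=\sigma(h_j(\vq))$. For small $\nu$ the induced field $G$ is therefore $\eta$-close to $F$ and satisfies \eqref{eq:inward}. The part of the graph over $\Ball$ stays in a fixed compact subset of $\mathrm{Int}(Q_0)$.

On an entire orbit in $Q_0$, the difference $e_j=p_j-\sigma(h_j(\vq))$ satisfies $\dot e_j=-\nu^{-1}c(t)e_j+O(1)$, with $c(t)$ bounded below by a positive constant. By \eqref{eq:bounded}, $e_j=O(\nu)$. Theorem \ref{thm:fenichel} puts the orbit on the graph, and \eqref{eq:inward} for $G$ forces it to lie over $\Ball$.
\end{IEEEproof}

A \emph{group model} has finitely many groups $i$ with sizes $n_i>0$, symmetric contact weights $C^k_{ij}\ge0$ for $k=1,2,3$, and equations
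\begin{equation}\label{eq:group}
\dot x_i^k=s_i\,\frac1{n_i}\sum_jC_{ij}^kx_j^k-x_i^k,\qquad s_i=1-\sum_kx_i^k .
\end{equation}
Its states are the points with all $x_i^k\ge0$ and $s_i\ge0$.

\begin{lemma}\label{lem:group}
Let $Z$ be a share system, $\nu>0$, and $K\subset\mathrm{Int}(Q_0)$ compact. There are a group model with positive rational sizes and weights, a compact set $X$ of its states, a number $\epsilon>0$, a field $\tilde Z$ with $\|\tilde Z-Z\|_{C^1(Q_1)}\le\nu$, and a $C^1$ embedding $\Theta$ of $Q_1$ such that:
\begin{itemize}
\item[(a)] $\Theta$ maps solutions of $\dot\vp=\epsilon\tilde Z(\vp)$ to solutions of \eqref{eq:group}.
\item[(b)] $X$ is positively invariant, and every trajectory with positive coordinates enters it. This remains true if the factor $s_i$ in each equation is replaced by a non-negative time-dependent number within $1/100$ of it.
\item[(c)] Every entire orbit in $X$ lies in $\Theta(Q_0)$. Every entire orbit of $\tilde Z$ in $K$ is mapped into $\mathrm{Int}(X)$.\qedsymbol
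\end{itemize}
\end{lemma}

\begin{IEEEproof}
By approximation we may assume that $Z$ has rational coefficients. We choose a small rational $\gamma>0$ first and a much smaller rational $\epsilon>0$ afterwards. Constants in $O(\epsilon)$ may depend on $\gamma$.

\emph{Step 1: the groups.} There are three kinds.

For each virus $k$ there is a \emph{source} of size 1, with self-weight 2 in layer $k$. We call $k$ its resident.

For each $c\in\cC_k$, $k\in\{1,2\}$, there is an \emph{arena} of size 1 with residents $k$ and 3. Its self-weights are $2+2\epsilon\vartheta_c$ in layer $k$ and 2 in layer 3, where $\vartheta_c$ is chosen below. In each of these two layers it is linked to that layer's source with weight $2\epsilon\iota_c$.

For each ordered pair $c\in\cC_k$, $c'\in\cC_{k'}$ with $J=J_{cc'}\ne0$ there is a \emph{bridge} of size $\epsilon w/2$, where $w=2|J|\gamma^{-5}$. Note that $\{k,k'\}=\{1,2\}$. The bridge is linked to $c$ in layers $k$ and 3, and to $c'$ in layer $k'$. The link in layer $l$ has weight $\epsilon wa_l$, where
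\[
a_{k'}=\gamma^2,\quad a_k=1+\varsigma\gamma^3,\quad a_3=1,\quad\varsigma=-\mathrm{sign}\,J .
\]

All other weights are zero. Finally, add $\epsilon^2$ to every weight. The right side of \eqref{eq:group} is then a polynomial in the state and $\epsilon$.

\emph{Step 2: the slow field.} In a source or arena, let $\mu$ be the total prevalence of the residents. In arena $c\in\cC_k$, replace the two resident coordinates by $\mu_c$ and $p_c=x_c^k/\mu_c$. Write the pressure of resident $l$ as $2x_c^l+\epsilon I_c^l$. Then
\begin{equation}\label{eq:p}
\dot p_c=\epsilon\,\frac{s_c}{\mu_c}\big[(1-p_c)I_c^k-p_cI_c^3\big].
\end{equation}

At $\epsilon=0$ there is an equilibrium for each $\vp$ near $Q_1$. In sources and arenas, $\mu=1/2$ and non-residents are absent. In a bridge, $x^l=h^l/(1+H)$, where
\[
h^{k'}=a_{k'}p_{c'},\quad h^k=a_kp_c,\quad h^3=1-p_c,
\]
and $H=\sum_lh^l=1+\gamma^2p_{c'}+\varsigma\gamma^3p_c$. The Jacobian in the variables other than $\vp$ is block triangular, with eigenvalues $-1$ and $-1-H$.

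Theorem \ref{thm:fenichel} gives $\Theta$ and (a). As $\epsilon\to0$, the field $\tilde Z$ tends in $C^1(Q_1)$ to the coefficient of $\epsilon$ in \eqref{eq:p}, evaluated on these equilibria. This coefficient is
\[
\iota_c(1-2p_c)+p_c(1-p_c)\big[\vartheta_c+\text{bridge terms}\big].
\]
We have $(1+H)^{-1}=\frac12-\frac14\gamma^2p_{c'}+O(\gamma^3)$ in $C^1(Q_1)$. The bridge of $(c,c')$ contributes
\[
\frac{w(a_k^2-a_3^2)}{1+H}=\text{const}+J_{cc'}p_{c'}+O(\gamma)
\]
to the bracket of $c$. To the bracket of $c'$ it contributes
\[
\frac{wa_{k'}^2}{1+H}=\text{const}+O(\gamma).
\]
These two expansions are the one-way coupling. The constants are rational and independent of $\vp$. Choose $\vartheta_c$ so that the constant terms in the bracket of $c$ add up to $\theta_c$. For small $\gamma$, and then small $\epsilon$, we get $\|\tilde Z-Z\|_{C^1(Q_1)}\le\nu$, and all weights are positive.

\emph{Step 3: the absorbing set.} Let $\zeta$ be the total prevalence of non-residents in a source or arena. Let $X$ be the set of states with $\mu\ge1/4$ and $\zeta\le1/10$ in each of them. Even with the perturbation allowed in (b), we have $\dot\zeta\le O(\epsilon^2)-\zeta$. When $\mu\le1/4$ and $\zeta\le1/10$, we also have
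\[
\dot\mu\ge\big(0.64\,(2-O(\epsilon))-1\big)\mu\ge\mu/4 .
\]
This proves (b).

\emph{Step 4: entire orbits.} On an entire orbit in $X$, \eqref{eq:bounded} gives $\zeta=O(\epsilon^2)$. Then $\dot\mu=-2\mu(\mu-\frac12)+O(\epsilon)$, so $\mu=\frac12+O(\epsilon)$. By \eqref{eq:p}, $\dot\vp=O(\epsilon)$.

In a bridge, the total prevalence obeys $\dot z=H-(1+H)z+O(\epsilon)$, with $\dot H=O(\epsilon)$. Applying \eqref{eq:bounded} gives $z=H/(1+H)+O(\epsilon)$. Applying it to $\dot x^l=(1-z)h^l-x^l+O(\epsilon)$ gives $x^l=h^l/(1+H)+O(\epsilon)$. The orbit thus stays within $O(\epsilon)$ of the equilibria of Step 2, with $\vp\in Q_0$. By Theorem \ref{thm:fenichel} it lies in $\Theta(Q_0)$.

Conversely, the image of an entire orbit in $K$ stays close to those equilibria with $\vp\in K$. For small $\epsilon$, all inequalities defining $X$ therefore hold strictly, except possibly the non-negativity of the non-resident coordinates. Such a coordinate obeys $\dot x_i^l=-x_i^l+\epsilon^2s_i\sum_jx_j^l$. The sum is positive, since the source of Virus $l$ contributes nearly $1/2$ and any negative terms tend to zero with $\epsilon$. A bounded entire solution of this equation is positive. This proves (c).
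\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:universal}}]
Apply Lemmas \ref{lem:share} and \ref{lem:group}, and let $\Psi_0$ be the graph map of the first followed by $\Theta$. It maps solutions of $\dot\vq=\epsilon G(\vq)$ to solutions of \eqref{eq:group}. By the two lemmas, the union of the entire orbits in $X$ is exactly $\Psi_0(\cA_G)$, and it lies in $\mathrm{Int}(X)$.

\emph{The graphs.} Multiplying all sizes and weights by one integer leaves \eqref{eq:group} unchanged, so assume that the $n_i$ are integers. Write $C_{ij}^k=\kappa n_in_j\ell_{ij}^k$ with $\kappa>0$ and positive integers $\ell_{ij}^k$, and let $L=\max\ell_{ij}^k$.

Take a large prime $P\equiv1\pmod{2L}$. The subgroup of index $L$ in $\mathbb F_P^\times$ contains $-1$. Let $T_{ij}^k=T_{ji}^k$ be a union of $\ell_{ij}^k$ of its cosets. The nodes of group $i$ are the triples $(i,a,u)$ with $1\le a\le n_i$ and $u\in\mathbb F_P$. In graph $k$, join $(i,a,u)$ to $(j,b,v)$ when $u-v\in T_{ij}^k$.

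These graphs are simple and undirected. They are connected, because each copy of $\mathbb F_P$ is connected and any two copies are joined. Put $\beta=\kappa L/(P-1)$. A node of group $i$ has exactly $C_{ij}^k/(\beta n_i)$ neighbors in group $j$ in graph $k$. Hence \eqref{eq:model} reduces to \eqref{eq:group} on states that are constant on groups. Regarding $\Psi_0$ as a map $\Psi$ into these states proves (i).

\emph{Deviations within groups decay.} Let $\Pi$ be the orthogonal projection onto vectors with mean zero in each group. It commutes with each $\mA_k$. Decompose its range by the additive characters of $\mathbb F_P$. The part belonging to the trivial character is annihilated by $\mA_k$, since adjacency does not depend on $a$ or $b$. On the rest, Lemma \ref{lem:gauss} bounds the norm of $\mA_k$ by $L\sqrt P\sum_in_i$. Thus
\[
\varrho\triangleq\max_k\|\beta\mA_k\Pi\|_2=O(P^{-1/2}).
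\]

Let $\vy^k=\Pi\vx^k$, $\vw=\sum_k\vy^k$ and $\bar\vh^k=\beta\mA_k(\vx^k-\vy^k)$. The vector $\bar\vh^k$ is constant on groups, with entries in $[0,M]$ for some $M\ge1$ independent of $P$. Projecting \eqref{eq:model} gives
\[
\dot\vy^k=-\vy^k-\bar\vh^k\circ\vw+\Pi(\vs\circ\beta\mA_k\vy^k).
\]
With $Y=\sum_k|\vy^k|$, the upper right derivatives satisfy
\[
D^+Y\le-(1-\varrho)Y+3M|\vw|,\quad D^+|\vw|\le-|\vw|+\varrho Y .
\]
Choose $P$ so large that $(1+6M)\varrho\le1/2$. Then $\Lambda\triangleq Y+6M|\vw|$ satisfies $D^+\Lambda\le-\Lambda/2$ throughout $D$. In particular, every entire orbit in $D$ is constant on groups.

\emph{Attraction.} The vector $\beta\mA_k\vx^k$ is non-negative and has group means $\bar\vh^k$. The group means of $\vx^k$ therefore obey \eqref{eq:group}, with $s_i$ replaced by a weighted mean of $\vs$ over group $i$. This differs from the plain mean by at most $|\vw|\le\Lambda$.

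Let $\hat X\subset D$ consist of the states with group means in $X$ and $\Lambda\le1/100$. By Lemma \ref{lem:group}(b), the compact set $\hat X$ is positively invariant, and every trajectory with all three viruses present enters it. The union of its entire orbits is $\Psi(\cA_G)$, which lies in its interior. Every such trajectory has its $\omega$-limit set in this union, and Proposition \ref{prop:conley} gives asymptotic stability. This proves (ii).
\end{IEEEproof}

\end{document}
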